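# A Cube-Root Oracle Complexity for Quadratic Finite Sums with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced methods such as Katyusha, MiG and AVR-SExtraGD are often applied to problems with sparse solutions. However, their complexity bound $\tilde O(n+\sqrt{n\kappa})$, for $n$ components and condition number $\kappa$, makes no use of sparsity. We determine how far it can be improved when the components are convex quadratics of arbitrary rank and the minimizer has at most $s$ nonzero entries. We give a randomized method that needs only $\tilde O(n+(ns\kappa)^{1/3})$ component gradients. Moreover, in sufficiently high dimension, every randomized method needs $\Omega(n+\min\{\sqrt{n\kappa},(ns\kappa)^{1/3},ns\})$ of them on instances whose average loss is strongly convex. This settles the complexity up to logarithmic factors for $\kappa\le(ns)^2$, and the analogous statement holds for the non-strongly convex Lasso. Finally, methods that choose their indices independently of the data need $\Omega(\min\{\sqrt{n\kappa},ns\})$ gradients. All bounds count oracle calls, not running time.

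## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{P(x)=F(x)+R(x)=\frac1n\sum_{i=1}^n f_i(x)+R(x)\Big\},\tag{1}$$

where $n\ge2$, each $f_i$ is a convex quadratic, and $R$ is a known convex function. We write $x_*$ for a minimizer, $P_*=P(x_*)$, and $\|\cdot\|$ for the Euclidean norm. One *oracle call* returns $\nabla f_i(x)$ for a chosen pair $(i,x)$. All other computation is free. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, including powers of $\log d$.

The main example is $f_i(x)=\frac12\|A_ix-y_i\|^2$, where $(A_i,y_i)$ is a block of training examples. Taking $R=\lambda\|x\|_1$ gives the Lasso, and adding $\frac\mu2\|x\|^2$ gives the Elastic-Net. Blocks may have any number of rows. This matters because, with one row per block, $2n$ calls reveal the whole problem.

### 1.1 Recent Research Progress

Katyusha (Allen-Zhu (2017)) and MiG (Zhou et al. (2018)) solve strongly convex (SC) problems with $O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ calls. The paper *Accelerated Variance Reduced Stochastic Extragradient Method for Sparse Machine Learning Problems* adds to MiG an extra gradient of the sampled component, with the aim of capturing curvature. It states the same complexity for the resulting method, AVR-SExtraGD. For non-SC problems with $L$-smooth components and $\|x_*\|\le D$, VRADA (Song et al. (2020)) reaches expected error $\epsilon$ with $O(n\log\log n+\sqrt{nLD^2/\epsilon})$ calls.

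The known lower bounds leave room for improvement in our setting. The randomized bound of Woodworth & Srebro (2016) uses non-quadratic functions. Arjevani & Shamir (2017) use quadratics but restrict the operations of the algorithm. They also observe that data-dependent indices are needed to gain in low dimension.

For a single function, sparse geometry is known to help. Pilanci & Wainwright (2016) solve $\ell_1$-constrained least squares with sketches of about $s\log d$ rows, under restricted eigenvalue conditions. Recently, Ouyang (2026) obtained the rate $O(1/T^3)$ for quadratics on the $\ell_1$-ball. Bullins et al. (2026) obtained $\tilde O(1/T)$ for Lipschitz convex functions, and Loginov et al. (2026) obtained $\tilde O(1/T^3)$ for smooth ones. With full gradients, the cubic rate corresponds to $\tilde O(n(s\kappa)^{1/3})$ calls.

### 1.2 Our Main Contributions

The AVR-SExtraGD paper suggests a question: on sparse problems, can extra gradients of the sampled component lower the *order* of the complexity? They can, if they are taken in random directions and used to choose later indices. Put

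$$\mathcal T(n,s,\kappa)=\min\{\sqrt{n\kappa},\ (ns\kappa)^{1/3},\ ns\}.$$

For quadratic components and an $s$-sparse minimizer, we prove the following.

- A new method needs $\tilde O(n+(ns\kappa)^{1/3})$ calls on SC problems and $\tilde O(n+(nsLD^2/\epsilon)^{1/3})$ calls on non-SC problems. The cube-root term is smaller than $\sqrt{n\kappa}$ whenever $s<\sqrt{n\kappa}$. It is smaller than the full-gradient bound by a factor $n^{2/3}$.

- In dimension $d\ge\mathcal T$, every randomized method needs $\Omega(n+\mathcal T)$ calls, even when $F$ is strongly convex. Hence, for $\kappa\le(ns)^2$, the better of the classical bound and ours is optimal up to logarithms.

- In the same setting, methods with data-independent indices, including AVR-SExtraGD, need $\Omega(\min\{\sqrt{n\kappa},ns\})$ calls. For $s=n^{1/3}$ and $\kappa=n^{5/3}$, they need $\Omega(n^{4/3})$ calls, while ours needs $\tilde O(n)$.

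## 2 Related Work

### 2.1 Basic Assumptions

**Assumption 1** (Smooth Quadratics). *Up to a constant, $f_i(x)=\frac12x^TH_ix-b_i^Tx$ with $0\preceq H_i\preceq LI$.*

**Assumption 2** (Regularizer). *$R$ is known, proper, convex and lower semi-continuous, and $P$ has a minimizer $x_*$.*

**Assumption 3** (Strong Convexity). *$P$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge1$.*

The strong convexity may come from $F$ or from $R$. After $n$ calls at the origin, the vectors $b_i$ are known, and each further call amounts to one product $H_iv$. We write $H=\frac1n\sum_iH_i$ and $\|v\|_H^2=v^THv$. Since $-\nabla F(x_*)\in\partial R(x_*)$,

$$\tfrac12\|x-x_*\|_H^2\le P(x)-P_*\quad\text{for all }x.\tag{2}$$

### 2.2 Gaussian Width and Steiner Points

Let $g\sim N(0,I_d)$. A nonempty compact convex set $X$ has Gaussian width $w(X)=\mathbb E\max_{z\in X}\langle g,z\rangle$. The width is invariant under translation, and $\operatorname{diam}X\le\sqrt{2\pi}\,w(X)$. An $\ell_1$-ball of radius $B$ has width at most $B\sqrt{2\ln(2d)}$.

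The Steiner point of $X$ is $\mathbb E\arg\max_{z\in X}\langle g,z\rangle$. Bubeck et al. (2020) showed that Steiner points of nested sets move little, and Loginov et al. (2026) built an accelerated level method on this fact. We borrow that mechanism. Because a single component does not give a valid cut, we replace most cuts by penalties, in the manner of the perturbed leader (Kalai & Vempala (2005)) and the functional Steiner point (Sellke (2020)).

## 3 Our Sketch-Sampled Method

A *sketch* of component $i$ consists of the products $H_ig_1,\dots,H_ig_r$ for independent standard Gaussian vectors $g_a$. It costs $r$ calls. Afterwards it estimates $\|H_iv\|$ for any $v$, without further calls, by

$$\hat h_i(v)=2\Big(\frac1r\sum_{a=1}^r\langle H_ig_a,v\rangle^2\Big)^{1/2}.$$

Algorithm 1 describes one stage of the method. Its purpose is to halve a bound $\Delta$ on the gap $P(x)-P_*$.

---

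**Algorithm 1** Sketch-sampled variance reduction (one stage)

**Input:** $x_0\in\operatorname{dom}R$, $\Delta>0$, a compact convex set $X$, and the number of epochs $S$.

**Initialize:** $T=nS$, $\sigma=\sqrt{2\ln T}$, $r=\lceil5\ln(16T^2)\rceil$, $\tilde x=x_0$, $Y=X$. Draw a sketch of every component.

**For** $p=1,\dots,S$:

1. Compute $\nabla F(\tilde x)$ and set
$$Y\leftarrow\{z\in Y:\langle\nabla F(\tilde x),z-\tilde x\rangle+R(z)-R(\tilde x)\le-\Delta/2\}.$$
If $Y$ is empty, return $\tilde x$.
2. **For** $k=(p-1)n+1,\dots,pn$:
   - Set $z_k=\mathbb E_g\arg\max_{z\in Y}\{\sigma\langle g,z\rangle-\sum_{l<k}\ell_l(z)\}$ and $v_k=z_k-\tilde x$.
   - Set $\omega_i=\hat h_i(v_k)+\sqrt{2L\Delta}$ for all $i$. Draw $i_k$ with probabilities proportional to $\omega_i$.
   - Compute $H_{i_k}v_k$ and define $\ell_k(z)=|\langle H_{i_k}v_k,z-\tilde x\rangle|/\omega_{i_k}$, using the current $\tilde x$.
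   - Replace the sketch of component $i_k$ by a fresh one.
3. Let $\bar z$ be the average of this epoch's points $z_k$. Set $\beta_p=\min\{1,\Delta/(2\|\bar z-\tilde x\|_H^2)\}$ and $\tilde x\leftarrow(1-\beta_p)\tilde x+\beta_p\bar z$.

**Output:** $\tilde x$.

---

We make three remarks.

- A stage costs $O(Tr)=O(T\log T)$ calls. The snapshot update in Step 3 has the same form as in MiG and AVR-SExtraGD.

- Sampling in proportion to gradient norms is a familiar ideal (Zhao & Zhang (2015)), but computing the norms normally costs a full pass. For quadratics, the sketches supply all $n$ estimates at each step for the price of refreshing one sketch.

- The vectors $v_k$ depend on the sketches. Discarding only the selected sketch is enough to keep every estimate accurate (Lemma 2). This is related to sketch switching (Ben-Eliezer et al. (2020)).

## 4 Convergence Analysis

The proofs for this section are in Appendix A.

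### 4.1 For SC Problems

**Theorem 1** (Strongly Convex). *Suppose that Assumptions 1–3 hold and that $x_*$ has at most $s\le d$ nonzero entries. Let $L,\mu,s,x_0$ and a bound $\Delta_0\ge P(x_0)-P_*$ be given. For $0<\epsilon<\Delta_0$, put $J=\lceil\log_2(\Delta_0/\epsilon)\rceil$. Repeated stages of Algorithm 1 reach gap $\epsilon$ with probability at least $1-\delta$, using*

$$O\Big(\big(n+(ns\kappa)^{1/3}\big)\log^2(nd\kappa)\cdot J\log\frac{2J}\delta\Big)$$

*calls.*

This covers the Elastic-Net with arbitrary data blocks. The support of $x_*$ need not be known.

### 4.2 For Non-SC Problems

**Theorem 2** (Non-Strongly Convex). *Suppose that Assumptions 1 and 2 hold with $L$ known, and that $x_*$ lies in a known compact convex set $X$. Let $Q=Lw(X)^2/\epsilon\ge1$ and $J=\lceil\log_2(\pi Q)\rceil$. One proximal gradient step followed by repeated stages of Algorithm 1 reaches gap $\epsilon$ with probability at least $1-\delta$, using*

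$$O\Big(\big(nJ+(nQ)^{1/3}\big)\log^2(nQ)\log\frac{2J}\delta\Big)$$

*calls.*

If $x_*$ is $s$-sparse and $\|x_*\|\le D$, take $X$ to be the $\ell_1$-ball of radius $\sqrt sD$. The bound becomes $\tilde O(n+(nsLD^2/\epsilon)^{1/3})$. Only the $\ell_1$-norm of $x_*$ is used here.

## 5 Lower Bounds

Algorithms in this section may be randomized, may query arbitrary points, and know all the parameters. An algorithm is *index-oblivious* if its sequence of indices is drawn independently of the instance. Fixed schedules of full passes and uniform samples are index-oblivious, even if each sample is queried several times. The proofs are in Appendix B.

### 5.1 For SC Problems

**Theorem 3.** *Let $n\ge2$, $s\ge1$, $D>0$, $\kappa=L/\mu\ge1$ and $d\ge\mathcal T(n,s,\kappa)$. Consider the instances of (1) with $R=0$, $L$-smooth least-squares components, $\mu$-strongly convex $F$, and an $s$-sparse minimizer with $\|x_*\|\le D$. Suppose that an algorithm makes at most $N$ calls and reaches gap $\mu D^2/64$ with probability at least $2/3$ on every such instance. Then, for an absolute constant $c>0$,*

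$$N\ge c\,\big(n+\mathcal T(n,s,\kappa)\big).$$

*If the algorithm is index-oblivious, then also $N\ge c\min\{\sqrt{n\kappa},ns\}$.*

Combined with Theorem 2 and VRADA, this gives the complexity of the task in Theorem 3:

| Range | Optimal number of calls | Attained by |
|---|---|---|
| $\kappa\le s^2/n$ | $\tilde\Theta(n+\sqrt{n\kappa})$ | existing methods |
| $s^2/n\le\kappa\le(ns)^2$ | $\tilde\Theta(n+(ns\kappa)^{1/3})$ | Algorithm 1 |

### 5.2 For the Non-SC Lasso

**Theorem 4.** *Let $\lambda>0$, $n,s\ge2$ and $0<\epsilon\le LD^2/384$. Consider Lasso instances with $R=\lambda\|x\|_1$, $L$-smooth least-squares components, and an $s$-sparse minimizer of norm at most $D$. In a suitable dimension $O(s+\mathcal T(n,s,LD^2/\epsilon))$, reaching gap $\epsilon$ with probability $2/3$ on all these instances requires $\Omega(n+\mathcal T(n,s,LD^2/\epsilon))$ calls.*

Thus the table also holds for the Lasso, with $LD^2/\epsilon$ in place of $\kappa$.

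## 6 Conclusions and Future Work

For quadratic components and an $s$-sparse solution, the term $\sqrt{n\kappa}$ can be replaced by $(ns\kappa)^{1/3}$ up to logarithms. In high dimension this is optimal for $s^2/n\le\kappa\le(ns)^2$.

The results have three limits. First, for $\kappa>(ns)^2$ our lower bound stays at $ns$, and we do not claim that Algorithm 1 is optimal there. Second, the hard SC instances have their strong convexity in $F$. If it must come from $R$, as in the AVR-SExtraGD paper, Theorem 1 applies, but we have not proved a matching lower bound. Third, each $z_k$ is a Gaussian average of solutions of convex programs, so turning the saving in calls into a saving in time remains future work.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Key Lemmas

**Lemma 1** (Small Loss). *Let $T\ge2$, $1\le\tau\le T$ and $\sigma=\sqrt{2\ln T}$. Let $X\supseteq Y_1\supseteq\dots\supseteq Y_\tau$ be nonempty compact convex sets. Let $\ell_1,\dots,\ell_\tau$ be nonnegative, convex and 1-Lipschitz. Define*

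$$z_k=\mathbb E_g\arg\max_{z\in Y_k}\Big\{\sigma\langle g,z\rangle-\sum_{l<k}\ell_l(z)\Big\}.$$

*Then every $u\in Y_\tau$ satisfies*

$$\sum_{k\le\tau}\ell_k(z_k)\le3\sum_{k\le\tau}\ell_k(u)+4\sigma w(X).$$

*Proof.* Write $w=w(X)$. Let $\Phi_k(g)$ be the maximum value in the definition of $z_k$. Let $\Psi_k(g)$ be the same maximum with $\ell_k$ also subtracted. Both are convex and Lipschitz in $g$. Hence their maximizers $z_k(g)$ and $z_k^+(g)$ are almost surely unique, and equal $\nabla\Phi_k(g)/\sigma$ and $\nabla\Psi_k(g)/\sigma$.

Put $z_k^+=\mathbb Ez_k^+(g)$ and $\Gamma_k=\Phi_k-\Psi_k$. Evaluating each objective at the other's maximizer gives

$$0\le\ell_k(z_k^+(g))\le\Gamma_k(g)\le\ell_k(z_k(g)).$$

Jensen's inequality gives $\ell_k(z_k^+)\le\mathbb E\Gamma_k$. The Lipschitz property and the diameter bound then give $\Gamma_k(g)\le\mathbb E\Gamma_k+\sqrt{2\pi}\,w$.

By Gaussian integration by parts, $\sigma(z_k-z_k^+)=\mathbb E[g\,\Gamma_k(g)]$. For a unit vector $e$,

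$$\mathbb E(\langle g,e\rangle-\sigma)_+\le\frac{\exp(-\sigma^2/2)}{\sqrt{2\pi}}=\frac1{T\sqrt{2\pi}}.$$

Since $\Gamma_k\ge0$, it follows that

$$\mathbb E[\langle g,e\rangle\Gamma_k]\le\sigma\,\mathbb E\Gamma_k+\frac{\mathbb E\Gamma_k+\sqrt{2\pi}\,w}{T\sqrt{2\pi}}.$$

As $\sigma\ge1$, we get $\|z_k-z_k^+\|\le2\mathbb E\Gamma_k+w/T$. Therefore $\ell_k(z_k)\le3\mathbb E\Gamma_k+w/T$.

Finally, $\Phi_{k+1}\le\Psi_k$ because the sets are nested. Thus

$$\sum_{k\le\tau}\mathbb E\Gamma_k\le\mathbb E\Phi_1-\mathbb E\Psi_\tau\le\sigma w+\sum_{k\le\tau}\ell_k(u),$$

which proves the claim. ∎

Call inner step $k$ *accurate* if $\|H_iv_k\|\le\hat h_i(v_k)\le3\|H_iv_k\|$ for all $i$.

**Lemma 2** (Sketch Accuracy). *With probability at least $3/4$, every executed step of Algorithm 1 is accurate.*

*Proof.* For fixed $v$, the variable $\hat h_i(v)^2$ has the law of $4\|H_iv\|^2\chi_r^2/r$. By the Chernoff bounds for $\chi^2_r$, the required inequalities fail with probability at most $2e^{-r/5}$.

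Generate the indices as $i_k=\arg\min_iE_{k,i}/\omega_i$, with independent standard exponential variables $E_{k,i}$. This produces the prescribed probabilities.

Fix one of the at most $n+T$ sketches, identified by when it is drawn, and let $i$ be its component. Define a shadow run with the same randomness, in which $i$ is excluded from the minimum from that time on. The shadow run never reads this sketch, so its vectors $v_k$ are independent of the sketch's Gaussian vectors.

Whenever $i$ is not selected in the true run, excluding $i$ does not change the selected index. Hence the two runs have the same vectors $v_k$ up to and including the first step that selects $i$. The sketch is discarded after that step. It therefore fails during its lifetime with probability at most $2Te^{-r/5}$.

A union bound over the sketches gives $2T(n+T)e^{-r/5}\le1/4$. ∎

**Lemma 3** (One Stage). *Under Assumptions 1 and 2, Algorithm 1 never increases $P(\tilde x)$. Suppose also that $x_*\in X$, $P(x_0)-P_*\le\Delta$, $w(X)\le w$, and*

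$$S\ge2^{20},\qquad T^3\ge2^{20}\,\frac{nLw^2\ln T}{\Delta}.\tag{3}$$

*Then the output has gap at most $\Delta/2$ with probability at least $1/2$.*

*Proof.* The average $\bar z$ lies in $Y$. By convexity of $R$ and the choice of $\beta_p$, Step 3 changes the objective by at most

$$-\frac{\beta_p\Delta}2+\frac{\beta_p^2}2\|\bar z-\tilde x\|_H^2\le-\frac{\beta_p\Delta}4.\tag{4}$$

This proves monotonicity.

Call step $k$ *live* if its snapshot has gap greater than $\Delta/2$ and steps $1,\dots,k$ are accurate. The live steps form an initial segment $1,\dots,\tau$. Whether step $k$ is live is determined before $i_k$ is drawn.

While the gap exceeds $\Delta/2$, convexity of $F$ shows that Step 1 keeps $x_*$ in $Y$. At accurate steps, $\ell_k$ is 1-Lipschitz. So Lemma 1 gives, on every sample path,

$$\sum_{k\le\tau}\big(\ell_k(z_k)-3\ell_k(x_*)\big)\le4\sigma w.\tag{5}$$

Consider a live step. Put $a=\sqrt{2\Delta}$, $\rho_k=\|v_k\|_H$ and $\bar\omega=\frac1n\sum_i\omega_i$. Since $H_i^2\preceq LH_i$, we have $\frac1n\sum_i\|H_iv_k\|\le\sqrt L\rho_k$. Hence

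$$\sqrt L\,a\le\bar\omega\le\sqrt L\,(3\rho_k+a).$$

By (2), $\|x_*-\tilde x\|_H\le a$. Let $\mathbb E_k$ denote expectation over $i_k$ given the past. Direct calculation and the Cauchy–Schwarz inequality give

$$\mathbb E_k\ell_k(z_k)=\frac{\rho_k^2}{\bar\omega},\qquad 
\mathbb E_k\ell_k(x_*)=\frac1{n\bar\omega}\sum_i|\langle H_iv_k,x_*-\tilde x\rangle|\le\frac{a\rho_k}{\bar\omega}.$$

Consequently,

$$\mathbb E_k[\ell_k(z_k)-3\ell_k(x_*)]\ge\frac{\rho_k(\rho_k-3a)}{\bar\omega}\ge\frac{\rho_k-12a}{4\sqrt L}.\tag{6}$$

For the last inequality, if $\rho_k\ge3a$, use $\bar\omega\le4\sqrt L\rho_k$. If $\rho_k<3a$, the middle term is at least $-9a/(4\sqrt L)$.

Taking expectations in (5) and using (6), we obtain

$$\mathbb E\Big[\frac1T\sum_{k\le\tau}\rho_k\Big]\le B:=12a+\frac{16\sqrt L\,\sigma w}T.$$

By Markov's inequality and Lemma 2, with probability at least $1/2$ all executed steps are accurate and $\frac1T\sum_{k\le\tau}\rho_k\le4B$.

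Suppose that on this event the output has gap greater than $\Delta/2$. Then so does every snapshot, the set $Y$ is never empty, and $\tau=T$. By the triangle inequality, at least half of the epochs have $\|\bar z-\tilde x\|_H\le8B$. In those epochs, $\beta_p\ge\Delta/(128B^2)$. Moreover, (3) gives

$$\frac{512B^2}\Delta\le512\cdot576+2^{19}\frac{Lw^2\ln T}{\Delta T^2}\le S.$$

Thus $\sum_p\beta_p\ge S\Delta/(256B^2)\ge2$. By (4), the objective has dropped by at least $\Delta/2$, a contradiction. ∎

With $Q'=nLw^2/\Delta$, condition (3) can be met with

$$T=O\big(n+(Q'\log(n+Q'))^{1/3}\big).\tag{7}$$

### A.2 Proof of Theorem 1

*Proof.* We use the levels $\Delta=\Delta_0/2^l$ for $l=0,\dots,J-1$. At each level we run $\lceil\log_2(2J/\delta)\rceil$ consecutive stages. A stage that starts at $x$ uses

$$X=\operatorname{conv}\{z:\ z\text{ is }s\text{-sparse},\ \|z-x\|^2\le2\Delta/\mu\}.$$

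If $x$ has gap at most $\Delta$, strong convexity gives $x_*\in X$. If $X$ is empty, the stage returns $x$.

Any two generators of $X$ differ by a $2s$-sparse vector of norm at most $2\sqrt{2\Delta/\mu}$. So $X$ lies in an $\ell_1$-ball of radius $4\sqrt{s\Delta/\mu}$. We may therefore take $w^2=32s\Delta\ln(2d)/\mu$, which gives $Q'=32ns\kappa\ln(2d)$.

By Lemma 3, if all earlier levels have succeeded, a level fails to reach gap $\Delta/2$ with probability at most $\delta/J$. A union bound proves correctness. Each stage costs $O(T\log T)$ calls, and (7) gives the stated total. ∎

### A.3 Proof of Theorem 2

*Proof.* A proximal gradient step of size $1/L$ from any $x\in X$ gives a point with gap at most $\frac L2\|x-x_*\|^2\le\pi Lw(X)^2$. Take this bound as $\Delta_0$, and repeat the preceding proof with the given set $X$ in every stage. At level $l$ we have $Q'=2^ln/\pi\le nQ$. The terms $Q'^{1/3}$ form a geometric series with sum $O((nQ)^{1/3})$. ∎

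## B Proofs of the Lower Bounds

The hard instance hides one singular block in each group of otherwise nonsingular blocks. The minimizer is supported on the singular blocks, so it is sparse. However, finding these blocks requires examining a constant fraction of all blocks in depth.

### B.1 Key Lemmas

For $x\in\mathbb R^t$, let $u(x)$ be $\sqrt t$ times its first coordinate. The next lemma uses the Gaussian conditioning argument of Braverman et al. (2020); see also Sun et al. (2019).

**Lemma 4** (Hard Blocks). *There is an absolute constant $C\ge1$ such that, for every $t\ge2$, there are laws $\mathcal W_0,\mathcal W_1$ on $t\times t$ matrices $0\preceq W\preceq CI$ with the following properties.*

*(a) Under $\mathcal W_0$, every $x$ satisfies $\max\{\|x\|^2,u(x)^2\}\le Ct^2x^TWx$.*

*(b) Under $\mathcal W_1$, there is $x^\circ$ with $Wx^\circ=0$, $u(x^\circ)=1$ and $\|x^\circ\|^2\le C$. Moreover, every $x$ satisfies $\|x-u(x)x^\circ\|^2\le Ct^2x^TWx$.*

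*(c) For any test that uses at most $t/10^4$ adaptive products with $W$, the acceptance probabilities under the two laws differ by at most $0.05$.*

*Proof.* Let $W=G^TG/t$, where $G$ is a $\nu\times t$ standard Gaussian matrix. Take $\nu=t$ for the first law and $\nu=t-1$ for the second. We use four standard facts.

- $\mathbb E\|G\|\le2\sqrt t$.
- An $m\times m$ standard Gaussian matrix has least singular value at most $\eta/\sqrt m$ with probability at most $2.35\eta$ (Sankar et al. (2006)).
- For $\nu=t$, the entry $(W^{-1})_{11}$ has the law of $t/\chi_1^2$.
- For $\nu=t-1$, the kernel of $W$ is a uniformly random line.

Note that $u(x)^2\le t(W^{-1})_{11}\,x^TWx$ when $\nu=t$. When $\nu=t-1$, the vector $x-u(x)x^\circ$ has first coordinate zero, so the second fact can be applied to the last $t-1$ columns of $G$. Hence, for a large absolute $C$, the norm bound together with (a), respectively (b), holds with probability at least $0.98$. Define $\mathcal W_0$ and $\mathcal W_1$ by conditioning on these events.

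Conditioning changes each law by at most $0.02$ in total variation. It remains to prove (c) for the unconditioned laws, with $0.01$ in place of $0.05$.

By rotation invariance, the first query may be taken to be the first basis vector. Write $G=[g,G']$ and $\zeta=G'^Tg/\|g\|$. Then

$$G^TG=yy^T+\operatorname{diag}(0,W'),\qquad y=(\|g\|,\zeta),\qquad W'=G'^T\Big(I-\frac{gg^T}{\|g\|^2}\Big)G'.$$

Here $\|g\|^2\sim\chi_\nu^2$, $\zeta\sim N(0,I_{t-1})$ and $W'$ are independent. The matrix $W'$ is distributed as the Gram matrix of a $(\nu-1)\times(t-1)$ standard Gaussian matrix. The first answer is a function of $y$, and each later answer needs one product with $W'$.

By induction, the outcome of $k$ queries is a randomized function of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-k+1}$. This function is the same for both values of $\nu$.

The density ratio of $\chi^2_a$ to $\chi^2_{a-1}$ is proportional to $\sqrt x$. So their symmetrized Kullback–Leibler divergence is

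$$\tfrac12(\mathbb E\ln\chi_a^2-\mathbb E\ln\chi_{a-1}^2)\le\tfrac12(\mathbb E\ln\chi_{a+1}^2-\mathbb E\ln\chi_{a-1}^2)=\frac1{a-1}.$$

The total divergence is at most $k/(t-k)$. For $k\le t/10^4$, Pinsker's inequality bounds the total variation by $0.01$. ∎

**The instance.** Choose $j$ disjoint groups of $q\ge2$ indices each, where $jq\le n$. Give every grouped index $i$ its own block of variables $x_i\in\mathbb R^t$. In each group, choose one *special* index uniformly at random. Draw $W_i$ from $\mathcal W_1$ for special indices and from $\mathcal W_0$ for the others. All choices are independent. With $\gamma=1/(qt^2)$, define

$$f_i(x)=\frac12x_i^TW_ix_i+\frac\gamma{2n}\sum_{\mathcal G}\Big(\sum_{l\in\mathcal G}u(x_l)-1\Big)^2,\tag{8}$$

where $\mathcal G$ ranges over the groups. The first term is omitted for ungrouped indices. The second term is known to the algorithm, so a call to $i$ amounts to one product with $W_i$.

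**Lemma 5.** *The instance (8) has the following properties.*

*(a) The components are $2C$-smooth least-squares functions, and $F$ is $\gamma/(10C^2n)$-strongly convex. The minimizer is $jt$-sparse, with $\|x_*\|^2\le Cj$ and $F(x_*)=0$. Also $F(0)=j\gamma/(2n)$.*

*(b) Suppose that an algorithm makes at most $jqt/10^8$ calls to grouped indices in expectation. Then its output $\hat x$ satisfies $F(\hat x)\le F(0)/(320C)$ with probability at most $0.6$. The expectation and probability include the random instance.*

*Proof.* (a) The Hessian of the second term in (8) has norm $\gamma qt/n\le1$, which gives the smoothness. We have $F=\frac1{2n}\sum_{\mathcal G}c_{\mathcal G}$, where

$$c_{\mathcal G}(x)=\sum_{i\in\mathcal G}x_i^TW_ix_i+\gamma\Big(\sum_{i\in\mathcal G}u(x_i)-1\Big)^2.$$

Place the null vector $x^\circ$ in each special block and zero elsewhere. This makes $F$ vanish and gives the claims on $x_*$.

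Fix a group with special index $i_*$, and let $V(x)$ be the homogeneous quadratic part of $c_{\mathcal G}$. Lemma 4(a) and the Cauchy–Schwarz inequality give

$$\sum_{i\in\mathcal G\setminus\{i_*\}}|u(x_i)|\le\Big(\frac C\gamma\sum_{i\in\mathcal G}x_i^TW_ix_i\Big)^{1/2}.\tag{9}$$

Also $|\sum_{i\in\mathcal G}u(x_i)|\le\sqrt{V/\gamma}$. Hence $u(x_{i_*})^2\le4CV/\gamma$. By Lemma 4(a) and (b),

$$\sum_{i\in\mathcal G}\|x_i\|^2\le2Ct^2V+2C\,u(x_{i_*})^2\le10C^2V/\gamma.$$

Summing over the groups proves strong convexity.

(b) In each group, let $\hat\imath$ be an index maximizing $u(\hat x_i)$. Suppose that $c_{\mathcal G}(\hat x)\le\gamma/(16C)$. Then the left side of (9) is at most $1/4$, and $\sum_{i\in\mathcal G}u(\hat x_i)\ge3/4$. So $u(\hat x_{i_*})\ge1/2$ and $\hat\imath=i_*$.

If $F(\hat x)\le F(0)/(320C)$, at most $j/20$ groups have $c_{\mathcal G}(\hat x)>\gamma/(16C)$. Thus a successful output identifies the special index in at least $95\%$ of the groups.

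Now fix a group $\mathcal G$, and put $k=t/10^4$ and $M=qk/100$. Let $N_i$ and $N_{\mathcal G}$ count the calls to $i$ and to $\mathcal G$. Let $\mathbb P_i$ be the law of the run given that $i$ is special. Let $\mathbb P_0$ be the law when all blocks of $\mathcal G$ are drawn from $\mathcal W_0$. Define $\mathcal E_i$ as the event that either

- more than $k$ of the first $\lfloor M\rfloor$ calls to $\mathcal G$ go to $i$, or
- $N_i\le k$ and $\hat\imath=i$.

This event can be decided with at most $k$ products with $W_i$. Indeed, simulate all other blocks, and stop just before the number of calls to $i$ would exceed $k$. Lemma 4(c) therefore gives $\mathbb P_i(\mathcal E_i)\le\mathbb P_0(\mathcal E_i)+0.05$.

In any run, at most $M/k+1$ of the events $\mathcal E_i$ occur. Moreover, $\hat\imath=i$ and $N_{\mathcal G}\le M$ together imply $\mathcal E_i$. Averaging over $i$ gives

$$\Pr(\hat\imath=i_*)\le\frac{M/k+1}q+0.05+\Pr(N_{\mathcal G}>M)\le0.56+\frac{\mathbb EN_{\mathcal G}}M.$$

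By hypothesis, $\sum_{\mathcal G}\mathbb EN_{\mathcal G}\le jM/100$. So the expected fraction of identified groups is at most $0.57$. The probability of success is at most $0.57/0.95=0.6$. ∎

### B.2 Proof of Theorem 3

*Proof.* **The term $n$.** Take $f_i(x)=\frac L2\|x-y_i\|^2$, where all $y_i$ vanish except at one uniformly random index. At that index, $y_i=\pm nDe_1$ with a random sign, so $x_*=\pm De_1$. Reaching the required gap determines the sign. With at most $n/10$ calls, the index is found with probability at most $0.1$, so the sign is identified with probability at most $0.55$. Hence $N>n/10$.

**Scaling.** Suppose that $t\ge2$, $q\ge2$ and $j\ge1$ satisfy

$$jq\le n,\qquad jt\le s,\qquad jqt\le d,\qquad 20C^3nqt^2\le\kappa.\tag{10}$$

Replace each $f_i(x)$ in (8) by $\frac L{2C}\alpha^2f_i(x/\alpha)$, where $\alpha^2=D^2/(Cj)$. To every component, add $\frac L2$ times the squared norm of the unused coordinates.

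By Lemma 5(a) and (10), the resulting instance belongs to the class in the theorem. Its initial gap is

$$\frac{LD^2}{4C^2nqt^2}\ge5C\mu D^2.$$

So the target $\mu D^2/64$ is at most a fraction $1/(320C)$ of the initial gap. By Lemma 5(b), the algorithm must make more than $jqt/10^8$ calls to grouped indices in expectation.

**General algorithms.** Put $c_1=(60C^3)^{-1/2}$ and $t=\lfloor c_1\mathcal T/n\rfloor$. If $t<2$, then $\mathcal T=O(n)$ and the first bound suffices. Otherwise $2\le t\le s$, and we set

$$j=\min\{\lfloor s/t\rfloor,\lfloor n/2\rfloor\},\qquad q=\lfloor n/j\rfloor.$$

Then $n/2\le jq\le n$, $jt\le s$, $jqt\le\mathcal T\le d$, and $2\le q\le\max\{2nt/s,3\}$. The definition of $\mathcal T$ gives $t^3\le c_1^3s\kappa/n^2$ and $t^2\le c_1^2\kappa/n$. Therefore

$$nqt^2\le\max\{2n^2t^3/s,\ 3nt^2\}\le3c_1^2\kappa.$$

Thus (10) holds, and $N\ge nt/(2\cdot10^8)=\Omega(\mathcal T)$.

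**Index-oblivious algorithms.** Take $j=1$, $q=2$ and $t=\lfloor c_1\min\{s,\sqrt{\kappa/n}\}\rfloor$. As before, we may assume $t\ge2$. Then $2t\le\mathcal T$ and (10) holds.

Let the single group consist of the two indices with the smallest expected numbers of calls. These numbers do not depend on the instance, and their sum is at most $2N/n$. Hence $2N/n>2t/10^8$, which gives $N=\Omega(\min\{ns,\sqrt{n\kappa}\})$. ∎

### B.3 Proof of Theorem 4

*Proof.* Take an instance from the class of Theorem 3 with parameters

$$L'=L/3,\quad D'=D/\sqrt2,\quad s'=\lfloor s/2\rfloor,\quad\kappa'=LD^2/(384\epsilon),$$

in dimension $d'=\lceil\mathcal T(n,s',\kappa')\rceil$. Its target gap is $L'D'^2/(64\kappa')=\epsilon$.

Introduce variables $z=(x^+,x^-,y)\in\mathbb R^{2d'+s'}$. Put $B=\sqrt{s'}D'\ge\|x_*\|_1$ and $\eta=L'/(2d'+s')$. Define

$$\tilde f_i(z)=f_i(x^+-x^-)+\frac\eta2\Big(\mathbf 1^Tz-B-\frac\lambda\eta\Big)^2.$$

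These are $L$-smooth least-squares functions, and a call to $\tilde f_i$ can be answered with one call to $f_i$. Up to a constant, the Lasso objective equals

$$\big[F(x^+-x^-)-F(x_*)\big]+\frac\eta2(\mathbf 1^Tz-B)^2+\lambda(\|z\|_1-\mathbf 1^Tz).$$

All three terms are nonnegative. They vanish when $x^+$ and $x^-$ are the positive and negative parts of $x_*$ and every entry of $y$ equals $(B-\|x_*\|_1)/s'$. This minimizer has at most $2s'\le s$ nonzero entries and squared norm at most $2D'^2=D^2$.

A point with Lasso gap at most $\epsilon$ therefore yields a point $x^+-x^-$ with gap at most $\epsilon$ for the original instance. Theorem 3 completes the proof. ∎
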